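\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\inlinetitle}[1]{\medskip\noindent\textbf{\emph{#1.}}}

\begin{document}

\title{Warm-starting Sequential Selection\\ Has Bounded Regret on Every Matroid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \emph{Warm-starting Sequential Selection Problem} (WSSP), a partly staffed team of $b$ jobs is updated through irrevocable decisions on $n$ candidates, who arrive in random order and can only be compared. For one vacant job, or for identical vacant jobs, the optimal rank-based regret is known to stay bounded as $n$ grows. We prove that this holds under every matroid constraint and from every initial team. The regret is the number of \emph{blocking} candidates, those who were rejected but would improve the final team. Our policy, \emph{Shrinking Reference Sets} (SRS), has expected regret at most $4.49\,d$, where $d\le b$ is the number of hires made by the offline optimum. No policy can guarantee less than $2.86\,d$. If the matroid is known in advance, every job is also filled. For the number of improving swaps, which generalizes the sum of ranks, the optimal worst-case order is $b^2$. Finally, we consider repeated rounds in which the members of a fixed population apply independently. When employees resign with probability $p\le1/2$ per round, the long-run regret per round is $O(bp\log(1/p))$. The same bound holds for a regret measured against the whole population, and there its order is optimal in the worst case.
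\end{abstract}

\section{Introduction}

In the secretary problem, a \emph{decision maker} (DM) interviews $n$ candidates in random order. She can only compare those she has seen, and she must accept or reject each one on the spot. Lindley \cite{Lindley} asked how small she can make the expected rank of the candidate she hires. Chow, Moriguti, Robbins and Samuels \cite{CMRS} proved that the optimum tends to $3.8695\ldots$ as $n\to\infty$. However many people apply, fewer than three of those rejected are, on average, better than the one hired. Ajtai, Megiddo and Waarts \cite{AMW} gave explicit bounds independent of $n$ for $b$ identical jobs.

Fekom, Vayatis and Kalogeratos \cite{FVK} brought this criterion closer to real recruitment. In their \emph{Warm-starting Sequential Selection Problem} (WSSP), some jobs are held by replaceable employees, called \emph{referents}, and the others have been vacated by resignations. Every job must be filled at the end, and the process may be repeated over many rounds. They analyze a cutoff policy that is told the quality of the referents. They identify \emph{failures}, in which the last arrivals are hired by default, as the reason why its regret stays high when resignations are frequent.

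\inlinetitle{Motivation and contribution}
Jobs are rarely identical. Qualifications and quotas restrict the possible teams, and matroids are the standard model for such restrictions. We ask whether the regret can be bounded independently of $n$ for \emph{every} matroid and \emph{every} initial team.

The recent solution of the matroid secretary problem \cite{Singla,ABHM,Huang} does not answer this question. A competitive algorithm may leave a constant fraction of the jobs empty, and a single job left empty or filled by default can cost a regret of order $n$. The DM therefore has to lower her standards as the deadline approaches. But a late hire interacts with the earlier ones, and even an excellent candidate can shut out a large group of good ones.

We answer the question positively. Call a rejected candidate \emph{blocking} if he could be added to the final team or could replace a worse member of it. For one job, the number of blocking candidates is the rank of the hire minus one. Let $d$ be the number of candidates in the offline optimal team. Our results are the following.
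\begin{itemize}
\item[i)] The \emph{Shrinking Reference Sets} (SRS) policy leaves at most $4.49\,d$ blocking candidates in expectation. Their number is stochastically dominated by a sum of $d$ independent variables whose law does not depend on the instance. The policy runs in expected polynomial time, and needs neither $d$ nor the quality of the referents. If the matroid is known in advance, it can fill every job.
\item[ii)] The constant $4.49$ cannot be lowered below $2.86$. For the number of improving swaps, the direct analogue of the rank-sum regret of \cite{FVK}, the optimal worst-case order over matroids is $b^2$.
\item[iii)] Over $K\ge2$ rounds with independent applications and $r$ arbitrary resignations in total, the expected cumulative regret is $O((b+\E[r])\log K)$. With resignation probability $p\le1/2$, the long-run regret per round is $O(bp\log(1/p))$. When regret is measured against the whole population, this bound still holds, and its worst-case order cannot be improved even by a DM who sees each round in advance.
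\end{itemize}
The main step is to show that an online policy can reproduce \emph{exactly} the law of an offline process, in which jobs are filled from the optima of smaller and smaller random samples.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setting} defines the setting. Section~\ref{sec:policy} presents SRS and Section~\ref{sec:analysis} gives its guarantees. Section~\ref{sec:fill} adjusts it so that no job stays vacant, and Section~\ref{sec:multi} treats repeated rounds. The proofs are in the Appendix.

\section{Related work}\label{sec:related}

For $b$ identical vacant jobs, the algorithm of \cite{AMW} has an expected sum of ranks within $O(b^{3/2}\log b)$ of the offline minimum. Warm starts were introduced in \cite{FVK}, and \cite{FVK2} gives a dynamic program for a known score distribution. These works assume identical jobs. Blocking pairs are used as a criterion in \cite{Stable}, for an online matching model with ranked positions. Cost minimization for a single choice is studied in \cite{LM}. We know of no earlier bound independent of $n$ on the number of blocking candidates for general matroids, even from an empty team.

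The matroid secretary problem \cite{BIK} asks for a constant fraction of the optimal total score. Constant ratios for all matroids were obtained by Singla \cite{Singla}, through reversible updates of a sample, and by Abdi, Banihashem, Hajiaghayi and Mittal \cite{ABHM}, through an algorithm whose output is a random thinning of an optimum. The \emph{Dynamic Thinning} algorithm of Lin and Wang \cite{LW} lets the thinning probability vary with time. Huang \cite{Huang} reached the optimal ratio $e$. Joyce \cite{Joyce} approaches that ratio with nested reference sets, adding \emph{larger} ones over time.

Our policy builds directly on these ideas. Its first selection phase is Dynamic Thinning, applied to a choice rule that incorporates the referents. Like \cite{LW}, we verify an explicit formula for the law of the state. What is new is the exact continuation through \emph{smaller} reference sets, with densities tending to zero, and the analysis of the regret in one and in many rounds. That analysis extends the deferred-decision argument behind the sampling lemma of Karger, Klein and Tarjan \cite{KKT}, and uses a sampling identity of the kind found in \cite{GW}.

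\section{A general class of selection processes and the warm-starting setting}\label{sec:setting}

\inlinetitle{Notations}
The set of candidates is $E$, with $|E|=n$. We write $X+x$ for $X\cup\{x\}$ and $X-x$ for $X\setminus\{x\}$.

\subsection{Selection with a choice rule}

\begin{definition}[Choice rule]
A choice rule assigns to each $X\subseteq E$ a subset $C(X)\subseteq X$ such that, whenever $X\subseteq Y$,
\[
\textup{(P1)}\quad C(Y)\cap X\subseteq C(X),\qquad\qquad \textup{(P2)}\quad |C(X)|\le|C(Y)|.
\]
\end{definition}

The set $C(X)$ contains those whom the DM would hire if she could choose freely within $X$. In matching theory, (P1) is called substitutability and (P2) the law of aggregate demand \cite{HM}. They have two immediate consequences:
\begin{itemize}
\item[(P3)] If $C(Y)\subseteq X\subseteq Y$, then $C(X)=C(Y)$.
\item[(P4)] If $x\in C(Y)$, then $C(Y-x)$ consists of $C(Y)-x$ and at most one further element.
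\end{itemize}

\begin{assumption}[Arrivals and decisions]\label{as:1}
The instance is fixed in advance and the candidates arrive in uniformly random order. The DM knows $n$ and can evaluate $C$ on sets of candidates who have arrived. Each decision is taken on arrival and is final. The hired set $A$ must satisfy $C(A)=A$ at all times.
\end{assumption}

\begin{definition}[Regret]
A candidate $x\notin A$ is blocking if $x\in C(A+x)$. The regret $\phi$ is the number of blocking candidates at the end. We put $d=|C(E)|$.
\end{definition}

\subsection{The WSSP on a matroid}

\inlinetitle{Description and rules}
Let $I$ be the set of referents who have not resigned. The feasible teams are the independent sets of a matroid of rank $b$ on $I\cup E$, and $I$ is feasible. The items are strictly ordered by an arbitrary ranking $\succ$, where $x\succ y$ means that $x$ is better. The DM can compare items and test feasibility among the referents and the candidates seen so far. When she hires, she may dismiss one referent, and the team must remain feasible. A hired candidate cannot be dismissed during the round.

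\inlinetitle{Examples}
Identical jobs, as in \cite{FVK}, form a uniform matroid. Nested quotas form a laminar matroid. If each person is qualified for certain jobs, the teams that can be matched to distinct jobs form a transversal matroid. In that case hiring is irrevocable, but the matching within the team may change.

\inlinetitle{Formal definition}
Write $X_{\succ x}$ for the members of $X$ better than $x$, and define $X_{\succeq x}$ likewise. The best team within $X$ is the greedy base
\[
G(X)=\{x\in X: x\notin\spn(X_{\succ x})\}.
\]
An item $x$ \emph{blocks} a team $T$ if $x\notin\spn(T_{\succeq x})$. Equivalently, $x\notin T$ and $x$ can be added to $T$ or can replace a worse member. An \emph{improving swap} is a pair $(x,y)$ with $x\notin T$, $y\in T$, $x\succ y$ and $T-y+x$ feasible. We denote by $\psi$ the number of improving swaps of the final team.

\begin{proposition}\label{prop:red}
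The map $C(X)=G(I\cup X)\setminus I$ is a choice rule on $E$. Under Assumption~\ref{as:1}, maintaining the team $G(I\cup A)$ respects the rules of the WSSP. The items that block this team are exactly the blocking candidates of $A$, and $\psi\le b\phi$.
\end{proposition}

\begin{remark}
For identical jobs and a full team, $\psi$ is the sum of the ranks of the team within $I\cup E$, minus its offline minimum $b(b+1)/2$. This is the regret of \cite{FVK}, except that resigned referents are left out of the ranking.
\end{remark}

\section{The proposed Shrinking Reference Sets policy}\label{sec:policy}

\subsection{Schedules and an offline process}

\begin{definition}[Schedule]
A schedule consists of densities $\delta_1>\delta_2>\cdots$ tending to $0$ and numbers $\sigma_j\in(0,1)$, such that
\[
\prod_{j\ge1}\sigma_j=0\qquad\text{and}\qquad \delta_1+\sum_{j\ge1}\delta_j\ln(1/\sigma_j)\le1 .
\]
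Let $J$ be a positive integer random variable with $\Prob(J>j)=\sigma_1\cdots\sigma_j$, and put $\Delta=\delta_J$.
\end{definition}

The \emph{default schedule} has $\sigma_1=1/4$, $\sigma_j=9/16$ for $j\ge2$, and $\delta_j=(3/4)^{j-1}\delta_1$, where $1/\delta_1=1+\ln4+3\ln(16/9)=4.1123\ldots$ For this schedule,
\begin{equation}\label{eq:const}
\E[1/\Delta]=\frac1{\delta_1}\bigg(\frac34+\frac14\sum_{i\ge1}\frac7{16}\Big(\frac9{16}\Big)^{i-1}\Big(\frac43\Big)^i\bigg)=\frac4{3\delta_1}<5.49 .
\end{equation}

\begin{definition}[Offline process]\label{def:off}
Give the candidates independent uniform labels $U_x\in(0,1)$, and put $R_j=\{x:U_x\le\delta_j\}$ and $A_0=\emptyset$. At stage $j=1,2,\ldots$, set $X_j=R_j\cup A_{j-1}$. Form $H_j$ by taking each member of $C(X_j)\setminus A_{j-1}$ independently with probability $1-\sigma_j$, and set $A_j=A_{j-1}\cup H_j$. The output is $A=\bigcup_jA_j$.
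\end{definition}

The sets $X_j$ decrease, so (P1) gives $A_j\subseteq C(X_j)$ by induction. This process looks at each candidate repeatedly and hires from its own sample, which the DM cannot do.

\subsection{The online policy}

The DM draws $n$ independent uniform times in $(0,1)$, sorts them, and assigns them to the interviews in order. The candidates then have independent uniform arrival times. She puts
\[
t_0=\delta_1,\qquad t_j=t_{j-1}+\delta_j\ln(1/\sigma_j).
\]
At a time $t$ of phase $j$, that is for $t\in[t_{j-1},t_j]$, she uses the numbers
\begin{equation}\label{eq:s}
s_i=\sigma_i\quad(i<j),\qquad s_j=e^{-(t-t_{j-1})/\delta_j}.
\end{equation}
The policy is given in Algorithm~\ref{alg}. The quantity \eqref{eq:acc} is at most $1$ by (P2).

\begin{algorithm}[ht]
\caption{The Shrinking Reference Sets policy}\label{alg}
\textbf{Input:} $n$, a schedule, and access to $C$ on the candidates who have arrived.

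\smallskip
\textbf{\emph{Learning phase.}} Reject all arrivals up to time $t_0$. Let $X_1$ be their set and $A_0=\emptyset$.

\smallskip
\textbf{\emph{Selection phase $j=1,2,\ldots$}}, from time $t_{j-1}$ to time $t_j$:
\begin{enumerate}
\item \emph{Shrink.} At time $t_{j-1}$, set $A_j=A_{j-1}$. If $j\ge2$, form $X_j$ from $A_{j-1}$ by adding each member of $X_{j-1}\setminus A_{j-1}$ independently with probability $\delta_j/\delta_{j-1}$.
\item \emph{Erase.} Throughout the phase, each current member of $C(X_j)\setminus A_j$ is erased at exponential rate $1/\delta_j$. He is then removed from all of $X_1,\ldots,X_j$.
\item \emph{Interview.} When $x$ arrives, test whether
\begin{equation}\label{eq:test}
x\in C(X_j+x)\quad\text{and}\quad A_i\subseteq C(X_i+x)\ \text{ for all }i\le j.
\end{equation}
If the test fails, reject him. If it succeeds, hire him with probability
\begin{equation}\label{eq:acc}
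\prod_{i\le j}s_i^{\,|C(X_i+x)|-|C(X_i)|}.
\end{equation}
A hired candidate is added to $A_j$ and to all of $X_1,\ldots,X_j$.
\end{enumerate}
\textbf{Output:} $A=\bigcup_jA_j$. Arrivals after $\sup_jt_j$, if any, are rejected.
\end{algorithm}

The set $C(X_j)$ consists of the hires and of some rejected candidates who serve as placeholders, much like the resigned referents of \cite{FVK}. Shrinking $X_j$ weakens the placeholders, so they are replaced faster. The earlier reference sets are kept and updated, and a newcomer is refused if he would displace a hire from the reference set of that hire's own phase.

By \eqref{eq:test} and (P1), we have $A_i\subseteq C(X_i)$ at all times for all $i\le j$. In particular $C(A_j)=A_j$, as required. With the default schedule, $1-t_j$ decreases geometrically, so the last interview falls in a phase of expected index $O(\log n)$. The policy therefore makes $O(n\log n)$ evaluations of $C$ in expectation.

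\section{Analysis of the policy}\label{sec:analysis}

\subsection{The law of the selection and its regret}

\begin{theorem}\label{th:law}
For every choice rule and every schedule, the set hired by SRS has the same law as the output of the offline process.
\end{theorem}

Let $\Gamma$ be a random variable that, given $\Delta$, is geometric on $\{1,2,\ldots\}$ with mean $1/\Delta$. It describes the rank that the offline process obtains for one job and infinitely many candidates. Our main result compares every instance with $d$ independent copies of that case.

\begin{theorem}\label{th:main}
For every choice rule and every schedule, the regret of SRS is stochastically dominated by $\sum_{k=1}^d(\Gamma_k-1)$, where the $\Gamma_k$ are independent copies of $\Gamma$. Moreover,
\begin{equation}\label{eq:mean}
\E[\phi]\le\big(\E[1/\Delta]-1\big)\,\E|C(R_1)|\le\big(\E[1/\Delta]-1\big)\,d .
\end{equation}
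In particular, for the WSSP on any matroid, with any referents, any ranking and any $n$, the default schedule gives
\[
\E[\phi]\le4.49\,d\qquad\text{and}\qquad\E[\psi]\le4.49\,bd .
\]
\end{theorem}

\inlinetitle{Example}
Suppose that a firm has $500$ jobs, and that the offline optimum would fill three vacancies and replace two referents. Then SRS leaves fewer than $23$ blocking candidates on average, whatever the number of applicants and the qualification constraints.

\begin{remark}\label{rem:mom}
The schedule $\delta_j=2^{1-j}/5$, $\sigma_j=e^{-j}$ has $\Prob(J>j)=e^{-j(j+1)/2}$, so all moments of $1/\Delta$ and of $\Gamma$ are finite. One policy then achieves $\E[\phi^z]\le d^z\,\E[\Gamma^z]<\infty$ for every $z\ge1$.
\end{remark}

\subsection{Lower bounds}

\begin{theorem}\label{th:low}
The following hold even if the matroid is known in advance.
\begin{itemize}
\item[(a)] For all $1\le d\le b$, there is a WSSP on a partition matroid, with these parameters, such that every policy has $\E[\phi]\ge2.86\,d$ for some ranking.
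\item[(b)] For every $b$ divisible by $4$, there is a graphic matroid of rank $b$, with no referents, such that every policy that fills all jobs has $\E[\psi]\ge b^2/32$ for some ranking.
\end{itemize}
\end{theorem}

Part (a) follows directly from \cite{CMRS}. Part (b) shows that the $O(b^{3/2}\log b)$ bound of \cite{AMW} for identical jobs does not extend to all matroids.

\subsection{Numerical scores and costs}

SRS never sees a score. Nevertheless, it does at least as well as an offline DM who receives a random fraction $\Delta$ of the candidates.

\begin{proposition}\label{prop:val}
Let $W$ be a nondecreasing submodular function on the subsets of $E$, with $W(C(X))=W(X)$ for all $X$. Then $\E[W(A)]\ge\E[W(R_J)]$, where $J$ is independent of the labels.
\end{proposition}

\section{Adjusted policy: filling every job}\label{sec:fill}

A guarantee that no job stays vacant needs some advance knowledge. Suppose that there are two jobs, with one applicant for the first and $n-1$ for the second, and that the DM can only test feasibility among those seen. She must hire the first arrival, who might be the sole applicant, and her expected regret is of order $n$.

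We therefore assume in this section that the matroid is known, while the ranking is not. The \emph{adjusted} policy runs SRS and keeps a separate set $F$ of forced hires. When SRS rejects $x$, the DM adds $x$ to $F$ if he is not spanned by $I\cup A\cup F$ together with the candidates still to come. The state of SRS ignores these hires.

\begin{proposition}\label{prop:fill}
The team $G(I\cup A)\cup F$ is always feasible, and it fills all $b$ jobs at the end. Every item that blocks it also blocks $G(I\cup A)$. Hence the bounds of Theorem~\ref{th:main} hold for the adjusted policy.
\end{proposition}

Together with Proposition~\ref{prop:val}, this gives a constant ratio for buying a cheap base online.

\begin{corollary}\label{cor:cost}
Take a known matroid with no referents. Let the candidates have independent costs in $[0,1]$, and rank them by increasing cost. Assume that their distribution functions $F_x$ are continuous and satisfy $F_x(s^\alpha u)\le sF_x(u)$ for all $s,u\in[0,1]$ and some $\alpha>0$. Then the expected cost of the base hired by adjusted SRS is at most $\E[\Delta^{-\alpha}]$ times the expected minimum cost of a base.
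\end{corollary}

The policy does not need to know the $F_x$. For uniform costs, the default schedule gives the factor $5.49$. The schedule of Remark~\ref{rem:mom} gives a finite factor for every $\alpha$.

\section{A multi-round extension}\label{sec:multi}

\subsection{General setting and assumptions}

A finite population $\mathcal P$ carries a fixed ranking and a matroid of rank $b$. Round $k$ starts with a feasible set $I_k$ of referents and ends with a team $T_k$. The set $I_1$ is arbitrary.

\inlinetitle{Assumptions}
In round $k$, each member of $\mathcal P\setminus I_k$ applies with probability $\pi\in(0,1]$, independently of the others and of the past. This replaces the fixed sample size of \cite{FVK}. The DM learns the number of applicants, and they arrive in random order. After the round, some members of $T_k$ resign and return to the population, and the others form $I_{k+1}$. Resignations may depend in any way on the ranking and on the past.

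We use two criteria. The \emph{round regret} $\phi_k$ is the number of applicants of round $k$ who block $T_k$. The \emph{population regret} is
\[
\Phi_k=\pi\cdot\big|\{x\in\mathcal P: x\text{ blocks }T_k\}\big|,
\]
the expected number of blocking candidates in a fresh pool of applicants.

\subsection{Implementing SRS over many rounds}

The DM runs SRS with the default schedule in each round, adjusted or not. She carries only the team from one round to the next.

\begin{theorem}\label{th:multi}
Let $r$ be the total number of resignations between rounds $1$ and $K$. For every integer $L\ge2$, both $\sum_{k\le K}\E[\phi_k]$ and $\sum_{k\le K}\E[\Phi_k]$ are at most
\[
160\Big((b+\E[r])\ln L+\frac{Kb}L\Big).
\]
\end{theorem}

Taking $L=K\ge2$ gives the bound $O((b+\E[r])\log K)$. If each employee resigns with probability $p\in(0,1/2]$ after each round, then $\E[r]\le pbK$. Taking $L=\lceil1/p\rceil$ shows that both long-run averages are $O(bp\log(1/p))$. The policy knows neither $p$ nor $K$. For the population regret, this order is optimal in the worst case.

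\begin{proposition}\label{prop:multilow}
Let employees resign independently with probability $p\in(0,1/2]$, and let $\pi\le p/2$. Let the population consist of $b$ classes of size at least $1/\pi$, with one job per class. Then every policy, even one that sees all applicants of a round before deciding, has $\E[\Phi_k]\ge bp\ln(1/p)/22$ for all $k>1/p$.
\end{proposition}

\section{Conclusion}

The bounded expected rank of the secretary problem extends to every matroid and every warm start. Each hire that the offline optimum makes costs the online DM at most a constant number of blocking candidates on average. Over repeated rounds, each resignation costs at most a logarithmic number.

Two questions remain open. The best constant lies between $2.86$ and $4.49$, and we do not know whether the single-job value $2.8695\ldots$ can be attained on all matroids. We also do not know whether the logarithm in Theorem~\ref{th:multi} is needed for the round regret, as it is for the population regret.

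\section*{Appendix -- Technical proofs}

\begin{proof}[Proof of Proposition~\ref{prop:red}]
We use the standard facts that $G(X)$ is a base of $X$ and that
\begin{equation}\label{eq:span}
\spn\big(G(X)_{\succeq x}\big)=\spn(X_{\succeq x})\quad\text{for every }x.
\end{equation}
The map $G$ satisfies (P1) by its definition, and (P2) because $|G(X)|=\rk X$. Hence $C$ satisfies (P1). Next,
\[
|C(X)|=|G(I\cup X)|-|G(I\cup X)\cap I|.
\]
The first term is nondecreasing in $X$, and the second is nonincreasing by (P1). This gives (P2).

If $C(A)=A$, the team $G(I\cup A)$ contains all hires. Its size never falls, so a hire dismisses at most one referent. By (P1), a dismissed referent never returns. By \eqref{eq:span}, $x$ blocks the team if and only if $x\notin\spn((I\cup A)_{\succeq x})$. This says that $x\in E\setminus A$ and $x\in C(A+x)$. Finally, the first item of an improving swap is blocking, and there are at most $b$ choices for the second.
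\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:law}]
During phase $j$, the state of the policy is
\[
\omega=(S;\,X_1,\ldots,X_j;\,A_1,\ldots,A_j),
\]
where $S$ is the set of candidates who have arrived. Call $\omega$ \emph{admissible} if $S\supseteq X_1\supseteq\cdots\supseteq X_j$, $A_1\subseteq\cdots\subseteq A_j$, and $A_i\subseteq C(X_i)$ for all $i\le j$. The policy visits only admissible states. Put $H_i=A_i\setminus A_{i-1}$, and for $x\in X_1$ put
\[
\rho(x)=\begin{cases}
\delta_i & \text{if }x\in H_i,\ i\le j,\\
\delta_j & \text{if }x\in X_j\setminus A_j,\\
\delta_i-\delta_{i+1} & \text{if }x\in X_i\setminus X_{i+1},\ i<j.
\end{cases}
\]
We claim that an admissible state has, at time $t\in[t_{j-1},t_j]$, the probability
\begin{equation}\label{eq:mu}
\mu_t(\omega)=(1-t)^{n-|S|}\,(t-\delta_1)^{|S\setminus X_1|}\prod_{x\in X_1}\rho(x)\,\prod_{i\le j}(1-s_i)^{|H_i|}\,s_i^{\,|C(X_i)|-|A_i|},
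\end{equation}
with $s_i$ as in \eqref{eq:s} and $0^0=1$.

At $t=t_j$ we have $s_j=\sigma_j$. Then \eqref{eq:mu} is the probability that the offline process produces these sets $X_i,A_i$ and has $\{x:U_x\le t\}=S$. Indeed, the last product accounts for its coins, and the other factors account for its labels. So the claim shows that $A_j$ has the same law in both processes, and the theorem follows as $j\to\infty$. We prove the claim phase by phase.

\emph{Start of a phase.} At $t_0$, formula \eqref{eq:mu} says that $A_1=\emptyset$ and that $S=X_1$ is a sample of density $\delta_1$, which is true. Suppose that it holds at the end of phase $j-1$. The shrinking step replaces the factor $\delta_{j-1}$ of each $x\in X_{j-1}\setminus A_{j-1}$ by $\delta_j$ if $x$ is kept, and by $\delta_{j-1}-\delta_j$ otherwise. The new factor for $i=j$ is the indicator of $H_j=\emptyset$, since $s_j=1$. So \eqref{eq:mu} holds at the start of phase $j$.

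\emph{During a phase.} The state is a finite Markov chain, in which each unseen candidate arrives at rate $1/(1-t)$. All rates are continuous and bounded because $t_j<1$. Since $\mu_t$ is continuous on $[t_{j-1},t_j]$, it suffices to check the forward equation for $t_{j-1}<t<t_j$. Differentiating \eqref{eq:mu} gives
\begin{equation}\label{eq:der}
\frac{\partial_t\mu_t(\omega)}{\mu_t(\omega)}=-\frac{n-|S|}{1-t}-\frac{|C(X_j)|-|A_j|}{\delta_j}+\frac{|H_j|\,s_j}{\delta_j(1-s_j)}+\frac{|S\setminus X_1|}{t-\delta_1}.
\end{equation}
The two negative terms are the rates of leaving $\omega$ by an arrival and by an erasure. A transition into $\omega$ is either the hire of some $x\in H_j$, or the rejection or erasure of some $x\in S\setminus X_1$. We compute these inflows.

Let $x\in H_j$. The preceding state $\omega^-$ is obtained by removing $x$ from $S$, from $A_j$ and from all $X_i$. It is admissible by (P1), and $x$ passes the test \eqref{eq:test} there because $\omega$ is admissible. With $\kappa_i=|C(X_i)|-|C(X_i-x)|$,
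\[
\mu_t(\omega^-)=\mu_t(\omega)\,\frac{(1-t)\,s_j}{\delta_j(1-s_j)}\prod_{i\le j}s_i^{-\kappa_i}.
\]
The transition has rate $(1-t)^{-1}\prod_is_i^{\kappa_i}$. So the inflow due to $x$ is $\mu_t(\omega)s_j/(\delta_j(1-s_j))$. Summing over $H_j$ gives the third term of \eqref{eq:der}.

Let $x\in S\setminus X_1$. Let $\beta$ be the value of \eqref{eq:acc} for the sets of $\omega$ if $x$ passes \eqref{eq:test}, and let $\beta=0$ otherwise. There are two possible preceding states.
\begin{itemize}
\item In the first, $x$ has not arrived. This state has weight $\mu_t(\omega)(1-t)/(t-\delta_1)$. The arrival and rejection of $x$ contribute $(1-\beta)\mu_t(\omega)/(t-\delta_1)$.
\item In the second, $x$ belongs to all $X_i$ and is not hired. The test \eqref{eq:test} says exactly that this state is admissible and that $x$ can be erased from it. In that case its weight is $\mu_t(\omega)\beta\delta_j/(t-\delta_1)$. Erasure has rate $1/\delta_j$, so it contributes $\beta\mu_t(\omega)/(t-\delta_1)$. This expression is also correct when the test fails.
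\end{itemize}
The two contributions add up to $\mu_t(\omega)/(t-\delta_1)$. Summing over $S\setminus X_1$ gives the last term of \eqref{eq:der}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Theorem~\ref{th:law} we may study the offline process. We reveal its labels and coins only when they are needed.

\emph{The exploration.} Maintain a set $N$, initially $E$, and seat the members of $C(N)$ at distinct \emph{desks} numbered $1,\ldots,d$. A label is revealed when its owner is seated. In stage $j$, repeat the following step as long as some occupant $x\notin A_{j-1}$ has $U_x>\delta_j$. Take the first desk with such an occupant and delete $x$ from $N$. By (P4), the other occupants stay in $C(N)$ and at most one new member appears. Seat him at that desk. If there is none, the desk stays empty forever.

When these deletions stop, every occupant lies in $R_j\cup A_{j-1}$, so $C(N)\subseteq X_j$. An element deleted in a stage $i\le j$ lies outside $X_i$, which contains $X_j$, so $X_j\subseteq N$. By (P3), the occupants are exactly $C(X_j)$. End the stage by revealing the stage-$j$ coins of the occupants not yet hired. This determines $H_j$.

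The labels are positive and $\delta_j\to0$, so eventually $X_j=A$ and $C(N)=A$. If $x\in N\setminus A$, then $C(A+x)=A$ by (P3), and $x$ is not blocking. Hence $\phi$ is at most the total number of deletions.

\emph{Independent desks.} Each label or coin is revealed at most once. Which variable is revealed next, and at which desk, is determined by those revealed before. The exploration therefore has the same law if each desk $k$ draws on its own independent supply: uniform labels $U_{k,1},U_{k,2},\ldots$ for its successive occupants, and one coin for each stage $j$, with success probability $1-\sigma_j$.

Let $J_k$ be the first stage whose coin succeeds at desk $k$, and let
\[
\Gamma_k=\min\{i:U_{k,i}\le\delta_{J_k}\}.
\]
These are independent copies of $\Gamma$. After stage $J_k$, the desk is empty or holds a hire. So its deletions all occur in stages $j\le J_k$, where $\delta_j\ge\delta_{J_k}$. Its $\Gamma_k$-th occupant, if there is one, is therefore never deleted. The desk sees at most $\Gamma_k-1$ deletions, which proves the domination.

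\emph{The mean.} Each label revealed in stage $1$ is at most $\delta_1$ with probability $\delta_1$, and exactly $|C(R_1)|$ of them are. By Wald's identity, the expected number of deletions in stage $1$ is $(1/\delta_1-1)\,\E|C(R_1)|$.

Let $\Gamma_k'=\min\{i:U_{k,i}\le\delta_1\}$. The deletions of stage $1$ are determined by $(\Gamma'_1,\ldots,\Gamma'_d)$. Each difference $\Gamma_k-\Gamma_k'$ is independent of this vector and has mean $\E[1/\Delta]-1/\delta_1$. Only the $|C(R_1)|$ desks still occupied can see later deletions, and such a desk sees at most $\Gamma_k-\Gamma_k'$ of them. Adding the two contributions gives the first inequality of \eqref{eq:mean}. The second is (P2). The numerical bounds follow from \eqref{eq:const} and Proposition~\ref{prop:red}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}]
(a) Let $b-d$ jobs be held by referents and have no applicants. Let each of the other $d$ jobs be vacant, with its own class of $m$ applicants. Rank the classes one after another, and rank each class uniformly at random, independently of the others. For a given class, all observations other than its relative ranks are independent of its internal ranking. So the policy induces a randomized rank-based rule for that class.

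The class contributes the rank of its hire minus one to $\phi$, or $m$ if there is no hire. By \cite{CMRS}, the minimal expected rank among $m$ candidates tends to $3.8695\ldots$ For large $m$, the regret averaged over rankings is thus at least $2.86\,d$.

(b) Put $b=4\ell$ and $M=2\ell^2$. Take vertices $u_0,\ldots,u_{2\ell}$, and join each consecutive pair by a bundle of $M$ parallel edges. Call the first $\ell$ bundles \emph{left} and the others \emph{right}. For $1\le i\le2\ell$, add a vertex $w_i$ with an edge $f_i$ to $u_0$, an edge $g_i$ to $u_\ell$, and $M$ \emph{spare} edges to $u_{2\ell}$. The graphic matroid has rank $b$. Declare each $f_i$ \emph{high} or \emph{low} by an independent fair coin, and rank the edges as
\[
\text{high }f_i\ \succ\ \text{left}\ \succ\ g_i\ \succ\ \text{right}\ \succ\ \text{spare}\ \succ\ \text{low }f_i,
\]
with a fixed order within each group. For the final spanning tree $T$, call $i$ \emph{wrong} if $f_i$ is high and $g_i\in T$, or if $f_i$ is low and $g_i\notin T$. We claim that $\psi$ is at least $\ell$ times the number of wrong indices. This holds whenever $\psi\ge M$.

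Suppose that $T$ misses a left bundle. The tree path between its ends passes through some $w_i$, so it contains $g_i$ or a spare edge. All $M$ edges of the bundle improve on that edge, and $\psi\ge M$.

Suppose that $T$ meets all left bundles but misses a right one. The tree path between its ends again uses two edges at some $w_i$. These cannot be $f_i$ and $g_i$, which would close a cycle with the left edges. So one of them is spare, and $\psi\ge M$.

Otherwise $T$ meets all left and right bundles, and every $w_i$ is a leaf. Let $i$ be wrong. If $f_i$ is high, then $g_i\in T$ and $f_i$ improves on $\ell$ left edges. If $f_i$ is low and $w_i$ is attached by a spare edge, then $g_i$ improves on $\ell$ right edges. If $f_i$ is low and lies in $T$, then $M$ spare edges improve on it. Different indices give different swaps, so the claim holds.

With probability $1/2$, the edge $g_i$ arrives before $f_i$. In that case the decision on $g_i$ is independent of the coin of $f_i$, and $i$ is wrong with probability $1/2$. Averaged over rankings, $\E[\psi]\ge\ell\cdot2\ell/4=b^2/32$.
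\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:val}]
We work with the offline process and put $R_\infty=\emptyset$. We use the following standard inequality for submodular functions \cite{FMV}. If $H$ contains each member of $B$ independently with probability $1-\sigma$, then
\[
\E[W(Y\cup H)]\ge\sigma W(Y)+(1-\sigma)W(Y\cup B).
\]
Fix $k\in\{1,2,\ldots,\infty\}$ and condition on the labels and on $A_{j-1}$. Apply the inequality with $Y=R_k\cup A_{j-1}$ and $B=C(X_j)\setminus A_{j-1}$. Since $Y\cup B\supseteq C(X_j)$, we have $W(Y\cup B)\ge W(X_j)$. Thus $y_j(k)=\E[W(R_k\cup A_j)]$ satisfies
\[
y_j(k)\ge\sigma_j\,y_{j-1}(k)+(1-\sigma_j)\,y_{j-1}(j).
\]
By induction on $j$, simultaneously for all $k$,
\[
y_j(k)\ge\sum_{i\le j}\Prob(J=i)\,\E[W(R_i)]+\Prob(J>j)\,\E[W(R_k)].
\]
Take $k=\infty$ and let $j\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fill}]
Let $Z$ consist of $I\cup A\cup F$ and the candidates still to come. This set only shrinks, and it loses an element only if that element is spanned by the rest. So it always has rank $b$. A forced hire is not spanned by the rest of $Z$ when he is hired, and this remains true afterwards. Thus $F$ consists of coloops of $Z$, and $G(I\cup A)\cup F$ is independent. At the end, this team spans $Z$, so it is a base. Enlarging a team cannot create a blocking item.
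\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
For costs $(c_x)$, put
\[
\operatorname{cost}(X)=\int_0^1\big(b-\rk\{x\in X:c_x\le u\}\big)\,du .
\]
This is the cost of $G(X)$ plus $1$ for each vacant job. So $\operatorname{cost}(A)$ bounds the cost of the adjusted policy, and $\operatorname{cost}(E)$ is the offline minimum. Given the costs, Proposition~\ref{prop:val} applies to $W=-\operatorname{cost}$, and yields $\E[\operatorname{cost}(A)]\le\E[\operatorname{cost}(R_J)]$.

The set $\{x\in R_j:c_x\le u\}$ contains each $x$ independently with probability $\delta_jF_x(u)\ge F_x(\delta_j^\alpha u)$. Hence
\[
\E[\operatorname{cost}(R_j)]\le\int_0^1\E\big[b-\rk\{x\in E:c_x\le\delta_j^\alpha u\}\big]\,du\le\delta_j^{-\alpha}\,\E[\operatorname{cost}(E)].
\]
Average over $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:multi}]
For $X\subseteq\mathcal P$, let $V(X)$ be the number of $x\in\mathcal P$ with $x\notin\spn(X_{\succeq x})$. Then $\Phi_k=\pi V(T_k)$. Let $d_k$ be the value of $d$ in round $k$.

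\emph{Step 1: reduction to $d_k$.} Theorem~\ref{th:main} gives $\E[\phi_k]\le4.49\,\E[d_k]$. Now condition on the history before round $k$, and write $I=I_k$. Give all members of $\mathcal P\setminus I$ uniform labels, and regard those with label at most $\pi$ as the applicants. By Theorem~\ref{th:law}, the hires of SRS have the law of the offline process on $\mathcal P\setminus I$ with densities $\pi\delta_j$. The regret of that process is $V(I\cup A)\ge V(T_k)$, and its first sample $R_1$ consists of applicants. So \eqref{eq:mean}, (P2) and \eqref{eq:const} give $\E[\Phi_k]\le5.49\,\E[d_k]$. It remains to prove that
\begin{equation}\label{eq:goal}
\sum_{k\le K}\E[d_k]\le28\big((b+\E[r])\ln L+Kb/L\big).
\end{equation}

\emph{Step 2: a smoothed regret.} For $\lambda>0$, let $Q_\lambda$ contain each member of $\mathcal P$ independently with probability $1-e^{-\lambda}$, and put
\[
v_\lambda(X)=\E[V(X\cup Q_\lambda)].
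\]
This is nonincreasing in $X$ and in $\lambda$, and $v_\lambda(G(X))=v_\lambda(X)$ by \eqref{eq:span}. For $x\notin X$, let $g_x(\lambda)$ be the probability that $x\notin\spn((X\cup Q_\lambda)_{\succ x})$. This event is independent of whether $x\in Q_\lambda$. Therefore
\begin{equation}\label{eq:samp}
v_\lambda(X)=e^{-\lambda}\sum_{x\notin X}g_x(\lambda)=\frac{\E|G(X\cup Q_\lambda)\setminus X|}{e^\lambda-1}\le\frac b\lambda .
\end{equation}
For $X'\subseteq X$, properties (P1) and (P2) of $G$ give $|G(X'\cup Q_\lambda)\setminus X'|\le|G(X\cup Q_\lambda)\setminus X'|$. With \eqref{eq:samp}, this yields
\begin{equation}\label{eq:del}
v_\lambda(X')\le v_\lambda(X)+\frac{\E|G(X\cup Q_\lambda)\cap(X\setminus X')|}{e^\lambda-1}\le v_\lambda(X)+\frac{|X\setminus X'|}\lambda .
\end{equation}

\emph{Step 3: the progress of one round.} Define $a$ by $1-e^{-a}=\frac34\pi\delta_1$. Since $0.243<\delta_1<1/4$, we have
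\begin{equation}\label{eq:a}
a\ge0.182\,\pi,\qquad e^a\le16/13,\qquad \pi\delta_1\le1-e^{-2a}\le\pi .
\end{equation}
We keep the conditioning and the offline process of Step 1, and define $g_x$ with $X=I$. Toss the stage-$1$ coin for every member of $R_1$, and let $R'$ be the set of successes. Then $H_1=R'\cap C(R_1)$. The set $R'$ has the law of $Q_a\setminus I$, and $R_1$ has the law of $Q_{a'}\setminus I$ for some $a'\le2a$.

Take $Q_\lambda$ independent of these sets, and apply the first inequality of \eqref{eq:del} to $I\cup H_1\subseteq I\cup R'$. An element $x$ counted in the numerator lies in $R'$ and is not spanned by the better members of $I\cup R'\cup Q_\lambda$. Since $x\notin C(R_1)$, it is spanned by the better members of the larger set $I\cup R_1\cup Q_\lambda$. These spanning events are independent of whether $x\in R'$. So the expected numerator is at most
\[
(1-e^{-a})\sum_{x\notin I}\big(g_x(\lambda+a)-g_x(\lambda+2a)\big)\le(e^a-1)\,e^\lambda\big(v_{\lambda+a}(I)-v_{\lambda+2a}(I)\big),
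\]
where we used \eqref{eq:samp}. For $\lambda\ge2a$, \eqref{eq:a} gives
\[
\frac{(e^a-1)e^\lambda}{e^\lambda-1}\le\frac{e^{2a}}{e^a+1}<0.7 .
\]
Later hires, forced or not, can only decrease $v_\lambda$. Hence, for $\lambda\ge2a$,
\begin{equation}\label{eq:prog}
\E[v_\lambda(T_k)]\le v_{\lambda+a}(I)+0.7\big(v_{\lambda+a}(I)-v_{\lambda+2a}(I)\big).
\end{equation}
Also, by \eqref{eq:a} the applicants stochastically contain $Q_{2a}\setminus I$. Under the same conditioning,
\begin{equation}\label{eq:d}
\E[d_k]\le\pi\sum_{x\notin I}g_x(2a)=\pi e^{2a}\,v_{2a}(I).
\end{equation}

\emph{Step 4: the potential.} Put $\Psi(X)=\sum_{i=2}^Lv_{ia}(X)$. Summing \eqref{eq:prog} over $\lambda=2a,\ldots,La$ and using \eqref{eq:samp} gives
\begin{align*}
\E[\Psi(T_k)]&\le\Psi(I)-v_{2a}(I)+v_{(L+1)a}(I)+0.7\,v_{3a}(I)\\
&\le\Psi(I)-0.3\,v_{2a}(I)+\frac b{La}.
\end{align*}
By \eqref{eq:samp}, we have $0\le\Psi\le(b\ln L)/a$. By \eqref{eq:del}, each resignation raises $\Psi$ by at most $(\ln L)/a$, whoever resigns. Removing the conditioning and summing over the rounds, we obtain
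\[
0.3\sum_{k\le K}\E[v_{2a}(I_k)]\le\frac1a\Big((b+\E[r])\ln L+\frac{Kb}L\Big).
\]
Finally, $\pi e^{2a}/(0.3\,a)<28$ by \eqref{eq:a}. Together with \eqref{eq:d}, this proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:multilow}]
For each job, toss a resignation coin after every round, whether or not the job is held. Fix a job and an integer $1\le j\le1/p$. With probability $p(1-p)^{j-1}\ge p/e$, its last successful coin before round $k$ is the one just before round $k-j+1$. In that case the holder after round $k$, if any, applied during the last $j$ rounds.

The $i$-th best member of the class then blocks $T_k$ if none of the best $i$ applied during those rounds. This has conditional probability at least $1-ij\pi$, which is at least $1/2$ for $i\le1/(2\pi j)$. Since $2\pi j\le1$, the class has at least $\frac12\lfloor1/(2\pi j)\rfloor\ge1/(8\pi j)$ blocking members in conditional expectation. Summing over $j$ and over the jobs,
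\[
\E[\Phi_k]\ge\frac{bp}{8e}\sum_{j\le1/p}\frac1j\ge\frac{bp\ln(1/p)}{22}.\qedhere
\]
\end{proof}

\end{document}
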